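# Ranking Integer-Cost Flows and Assignments in Õ(mn + Km) Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding the K best integer flows in a network with n vertices, m edges and integer data, which includes the K best assignment problem. Previous algorithms pay for an all-pairs shortest path computation, or its equivalent, for every solution. We present a Las Vegas algorithm with expected running time Õ(mn + Km), where Õ hides a fixed power of the logarithm of m, K and the largest cost and capacity. For K ≥ n, this matches the time needed to write down K flow vectors up to such factors.

The analysis rests on a counting theorem: cheap residual cycles that are spread over the network generate many cheap flows, even if no two of them can be augmented together. As an application, ranking robust flows under finitely many integer cost scenarios can be found in expected time nearly linear in their rank.

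**Keywords:** Solution Ranking, Network Flows, Assignment Problem, Robust Optimization

## 1 Introduction

Goerigk, Hamacher and Kinscherff [GHK18] call a solution *K-ranking robust* if it is among the K best solutions in every cost scenario. To find the smallest such K, they rank the solutions of each scenario, and they name the efficiency of the underlying procedures as a subject for further research. Their evacuation example has no capacities. With capacities, evacuation plans are commonly modelled as flows [HT01]. This leads to the classical problem of ranking flows.

Let G = (V,E) be a directed network with n vertices and m edges. Parallel edges are allowed, loops and isolated vertices are not. Each vertex has a prescribed integer balance. Each edge has integer bounds 0 ≤ l_e ≤ u_e ≤ u_max and an integer cost with |c_e| ≤ c_max, where u_max, c_max ≥ 1. Let 𝒳 be the set of feasible integer flows. The *K best flow problem* asks for K distinct flows, sorted by cost, such that no other flow is cheaper than the last one. If |𝒳| < K, all flows are to be listed.

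The general schemes of Murty [Mur68], Lawler [Law72] and Hamacher and Queyranne [HQ85] split the feasible set into subproblems; see [Epp14] for a survey. The scheme of [HQ85] needs a constant number of second best solutions per output. For flows, finding a second best solution is a minimum weight cycle problem, for which about n shortest path computations are used. This gives O(Kn³) time for assignments [CH87], and bounds of order Kmn (up to logarithms) or Kn³ for flows [Ham95, SE13, KSS22]. The recent subcubic all-pairs shortest path algorithm of [AV26] lowers the price of a cycle problem in dense networks. The price is still paid once per solution, however. To our knowledge, no published algorithm avoids this in general networks.

We show that it has to be paid only once. Put Λ = log(2mK c_max u_max), and assume that arithmetic on O(Λ)-bit integers takes constant time.

**Theorem 1.** *The K best flow problem with integer data can be solved by a Las Vegas algorithm in expected time*

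$$O(mn\Lambda^2+Km\Lambda^{10}).$$

In particular, the K best assignments of an n × n integer matrix can be found in expected time Õ(n³ + Kn²). The theorem also covers transportation problems and bipartite b-matchings. Writing K flows as vectors takes time Km, and the case K = 2 contains the minimum weight directed cycle problem. No improvement is claimed for constant K, and we have not optimized the powers of Λ.

The idea is as follows. Each subproblem selects a set of residual arcs, called hubs, that meets all sufficiently cheap cycles, and passes the relevant hubs to its children. A child must test each hub that it inherits. Such a test may be wasted, because two cycles can compete for the same unit of capacity. We select the hubs in such a way that the number of tests is bounded by the number of solutions, up to logarithmic factors.

Several ingredients are known. The partition into subproblems is that of [Mur68, Law72], and passing sorted candidates to children is in the spirit of [Epp98]. The hub selection uses multiplicative reweighting as in [BG95, AAA+09]. We also use heavy children [ST83], the alternation of two searches [ES81], and random tie breaking [MVV87]. The new ingredients are the counting theorem (Theorem 2) and the transfer of hubs across an augmentation (Lemma 4).

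Section 2 describes the partition, and Section 3 the selection of hubs. The counting theorem is proved in Section 4. We show how to find cycles in Section 5 and complete the proof of Theorem 1 in Section 6. Section 7 applies the result to ranking robustness, and Section 8 concludes the paper.

## 2 Ranking Integer Flows

Until Section 6 we fix a threshold L. The task is to list all flows of cost at most L, given an optimal flow with cost at most L.

The residual network R of a flow x has up to two opposite *arcs* for every *edge* of G. A *cycle* is a directed cycle of R that repeats no vertex and does not use both arcs of an edge. We identify cycles with their signed incidence vectors. Thus x + Z is a flow for every cycle Z of R. A flow y *moves along* an arc if y − x is nonzero on its edge and has the sign of the arc.

We use two standard facts [AMO93].

- For any flow y, the difference y − x is a sum of cycles of R that use only arcs along which y moves. Likewise, the net vector of a closed walk in R is a sum of cycles that use only arcs of the walk.
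- A flow x is optimal if and only if there are vertex potentials for which all reduced costs in R are nonnegative.

We call reduced costs *lengths*. The length of a closed walk equals its cost, so it does not depend on the potentials.

A *search* is a run of Dijkstra's algorithm in which each vertex may keep its two best labels of different origin. It takes time O(m log m). One search finds any of the following:

- a shortest path from one vertex set to another;
- a shortest path between two distinct vertices of a given set (the origin of a label is its start vertex);
- a shortest cycle through a given vertex or arc (the origin of a label is its first edge).

**Definition 1.** A *subproblem* S consists of tightened bounds, a flow x with cᵗx ≤ L that is optimal for these bounds, and potentials certifying this. Its *slack* is Δ = L − cᵗx. A path or cycle is *short* if its length is at most Δ. We write 𝒳(S) for the set of flows within the bounds that cost at most L, and N(S) = |𝒳(S)|.

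**Definition 2.** A *hub list* of S is a sequence of distinct arcs h₁, …, h_k of R with *keys* κ₁ ≤ … ≤ κ_k and the following property:

(H) Every short cycle Z contains a hub, and the key of the first hub of the list that lies on Z is at most the length of Z.

Every y ∈ 𝒳(S) ∖ {x} moves along a hub, because all cycles in the decomposition of y − x are short. We put y into *class i* if h_i is the first hub along which it moves. Let R_i = R − {h₁, …, h_{i−1}}.

**Lemma 1.** *Class i is nonempty if and only if R_i has a short cycle through h_i. In this case, one search constructs a subproblem S′ such that 𝒳(S′) is class i. Its optimal flow is x′ = x + C, where C is a shortest cycle through h_i in R_i. Let P be the path C − h_i, and let R′ and Δ′ be the residual network and the slack of S′. Then:*

1. *Δ′ ≤ Δ − κ_i.*
2. *R′ contains the reversals of all arcs of P, and every other arc of R′ is an arc of R_i.*
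3. *The arcs of P and their reversals have length zero under the potentials of S′.*

*Proof.* If y is in class i, the decomposition of y − x contains a short cycle through h_i in R_i. Conversely, such a cycle gives a flow of class i.

The class is described by bounds. We forbid any move along h₁, …, h_{i−1}, and we require a move of at least one unit along h_i. Then x′ is feasible, the reversal of h_i is not in R′, and statement 2 holds. Statement 1 follows from (H) applied to C.

Let h_i = (v,w). Let d be the distances from w in R_i without the edge of h_i, truncated at d(v). Add d(a) − d(b) to the length of every arc (a,b). The arcs of P now have length zero, and h_i has the length of C. All arcs of R_i remain nonnegative, except possibly the reversal of h_i. By statement 2, all lengths in R′ are nonnegative, so x′ is optimal. □

We call S′ a *child* of S. The algorithm outputs x, selects a hub list, and recurses on the children. Each flow of cost at most L is output exactly once, and there are as many subproblems as flows.

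**Definition 3.** The child S′ for h_i *inherits* the set

$$I(S')=\{h_i\}\cup\{h_j : j>i,\ \kappa_j\le\Delta'\}.$$

By (H), we have:

(I) Every cycle of R_i of length at most Δ′ contains an arc of I(S′).

For the analysis, choose a child of S with the largest N(S′). We call this child and its hub *heavy*, and the other children *light*. Let ℓ(S) be the total number of flows in the light children. A light child has at most half the flows of its parent. If there are N flows in total, it follows that

$$\sum_S \ell(S)\le N\log_2 N. \tag{1}$$

The algorithm does not need to know which child is heavy.

## 3 Selection of Hubs

We select the hubs of a subproblem in rounds. Each arc has a counter, which is initially zero. As long as some short cycle contains no hub, we perform the following round.

1. Choose a shortest cycle Z that contains no hub.
2. Increase the counter of each arc of Z by one.
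3. Independently, make each arc of Z a hub with probability min{1, 2^j/(2m)}, where j is its counter. The key of each new hub is the length of Z.

The same cycle may be chosen in several rounds. The implementation of Step 1 is the subject of Section 5.

Let K be an upper bound on the number of flows of cost at most L, and let 0 < δ < 1. Put

$$\rho=\lceil\log_2(2m)\rceil,\qquad t=\lceil\ln((\rho+1)K^2/\delta)\rceil,\qquad \beta=5t+2.$$

We abort the whole run if some round creates more than β hubs.

**Lemma 2.** *The rounds produce a hub list, and each arc lies on the chosen cycle in at most ρ rounds of a subproblem. The run is aborted with probability at most δ.*

*Proof.* An arc becomes a hub at the latest when its counter reaches ρ, and it is never used afterwards. This gives the bound ρ and termination. The lengths of the chosen cycles are nondecreasing. A short cycle is available in Step 1 of the round in which it receives its first hub, which proves (H).

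Fix a subproblem and one of its at most K short cycles, say Z. Let s be the sum of the probabilities of all coins tossed so far for arcs of Z. Consider the process that equals e^s while Z has no hub, and zero afterwards. Since (1−p)e^p ≤ 1, it is a nonnegative supermartingale starting at 1. Hence, with probability at least 1 − e^{−t}, we have s < t for as long as Z has no hub.

Now consider a round whose chosen cycle has s < t. An arc used for the first time is selected with probability 1/m. For any other arc, the probability is at most twice that of its previous coin. The number Y of new hubs therefore has mean at most 2t + 1. As the coins are independent, E[e^Y] ≤ e^{2(2t+1)}, and so Pr[Y > β] ≤ e^{−t}.

There are at most K subproblems, each with at most K short cycles and at most ρK rounds. A union bound gives a failure probability of at most (ρ+1)K²e^{−t} ≤ δ. □

## 4 Interrelation between Cycles and Flows

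The number of inherited hubs is governed by the number of pairs of chosen cycles whose lengths sum to at most Δ. If such cycles could always be augmented together, each pair would give a flow. In general they cannot.

**Example 1.** Take one edge from w to v and q parallel edges from v to w, all of capacity one, with zero balances. The zero flow has q residual cycles and hence q² pairs of cycles. But there are only q + 1 flows.

In this example, all cycles use the same edge. We show that concentration on common edges is the only obstacle. Write E(z) for the set of edges on which z is nonzero.

**Theorem 2.** *Let x be an optimal flow. Let 𝒜 and ℬ be lists of a and b cycles of its residual network, with repetitions allowed. Suppose that*

- *every edge is used by at most σ entries of each list, where a, b ≥ 64σ and σ ≥ 1, and*
- *cᵗA + cᵗB ≤ Δ for all A ∈ 𝒜 and B ∈ ℬ.*

*Then there are at least ab/(2¹⁰σ⁴) flows x + z with z ≠ 0 and cᵗz ≤ Δ that move only along arcs of the listed cycles.*

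*Proof.* Let A ∩ B denote the undirected graph formed by the common vertices and edges of A and B. Call the pair (A,B) *tight* if A ∩ B is a path with at least one edge. Write A[v,w] for the part of A from v to w.

**Case 1: at least ab/8 pairs are not tight.** At most σa pairs have E(A) = E(B), so at least ab/16 pairs are not tight and have E(A) ≠ E(B). For each of these we find a z as in the theorem such that E(z) is contained in E(A) ∪ E(B), but in neither E(A) nor E(B).

If A and B have no common edge, take z = A + B. Otherwise, B contains a subpath Y between two distinct vertices v and w of A that has no edge and no interior vertex on A. Take the cycle z = Y + A[w,v]. Its length is at most Δ, and it is not contained in A. If it were contained in B, it would equal B, and the pair would be tight.

A given z arises from at most 2σ² pairs. Indeed, a fixed edge of z lies on one of the two cycles, and an edge of z outside that cycle lies on the other. We obtain at least ab/(32σ²) flows.

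**Case 2: fewer than ab/8 pairs are not tight.** Call (A,A′,B,B′) ∈ 𝒜² × ℬ² *good* if the four pairs (A,B), (A,B′), (A′,B), (A′,B′) are tight and, on each of the four cycles, the two resulting intersection paths are vertex-disjoint.

In a random quadruple, all four pairs are tight with probability at least 1/2. If the paths A ∩ B and A ∩ B′ share a vertex, then the initial vertex (along A) of one of them lies on the other. The latter path then contains one of the two edges of A at this vertex. For fixed A, this leaves at most 4σb pairs (B,B′). Applying this to all four cycles excludes a fraction of at most 8σ/a + 8σ/b ≤ 1/4. Hence at least a²b²/4 quadruples are good.

For each good quadruple we construct a cycle z of length at most Δ that uses only arcs of the four cycles and satisfies

$$E(z)\not\subseteq E(A)\cup E(A'),\qquad E(z)\not\subseteq E(B)\cup E(B'). \tag{2}$$

Choose vertices p ∈ A ∩ B, p′ ∈ A ∩ B′, q ∈ A′ ∩ B and q′ ∈ A′ ∩ B′. Each of A[p,p′] and A[p′,p] contains an edge that lies on neither B nor B′, namely the edge by which it leaves the intersection path on which it starts. In the same way, each of B[p,q] and B[q,p] contains an edge that lies on neither A nor A′.

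Suppose first that A and A′ are vertex-disjoint. The closed walks

$$A[p,p']\,B'[p',q']\,A'[q',q]\,B[q,p]\qquad\text{and}\qquad A[p',p]\,B[p,q]\,A'[q,q']\,B'[q',p']$$

have total length at most 2Δ, so one of them has length at most Δ. This walk traverses some edge f of A outside B and B′ exactly once, and it misses another edge of A. Decompose its net vector, and let z be the cycle through f. The length of z is at most Δ, and z is not contained in B ∪ B′. If z were contained in A ∪ A′, it would consist of all edges of A, which is impossible.

Suppose next that A and A′ have a common vertex w. The closed walks

$$A[w,p]\,B[p,q]\,A'[q,w]\qquad\text{and}\qquad A'[w,q]\,B[q,p]\,A[p,w]$$

again have total length at most 2Δ. The shorter one traverses some edge f of B outside A and A′ exactly once, and it misses another edge of B. Let z be the cycle through f in its decomposition. Then z has length at most Δ and is contained in neither A ∪ A′ nor B. So z has an edge outside B with an end on B, and this edge belongs to A or A′. Its end on B lies on A ∩ B or A′ ∩ B, respectively, and thus not on B′. Hence the edge is outside B ∪ B′, and (2) holds.

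It remains to bound the number of quadruples that give the same z. Repeatedly take the first edge of z that is not on a cycle specified so far, and specify a position of the quadruple and a list entry that covers it. There are at most 4σ choices per step and at most four steps. By (2), when z is covered, we have specified at least one of A, A′ and at least one of B, B′. The remaining positions can be filled in at most ab ways. So each z arises from at most (4σ)⁴ab quadruples, and there are at least ab/(2¹⁰σ⁴) different z. □

We can now bound the number of inherited hubs.

**Lemma 3.** *In a run that is not aborted, a subproblem S with ℓ = ℓ(S) has at most ρ(ℓ+1) rounds and at most βρ(ℓ+1) hubs. Moreover,*

$$\sum_{S'\text{ child of }S}|I(S')|=O\big(\beta^2\rho^4(\ell+1)\log(2\rho K)\big).$$

*Proof.* Let q be the number of rounds. At most ρ rounds choose a cycle through the heavy hub. Every other chosen cycle Z gives a flow x + Z in a light child, and it is chosen at most ρ times. Hence q ≤ ρ(ℓ+1), and there are k ≤ βq hubs.

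Let Π be the number of ordered pairs of rounds whose cycle lengths sum to at most Δ. By Lemma 1, the child for h_i inherits h_j ≠ h_i only if κ_i + κ_j ≤ Δ. The sum in question is therefore at most k + β²Π.

Discard the rounds whose cycle contains the heavy hub. This removes at most 2ρq pairs. Let λ₁ ≤ λ₂ ≤ … be the lengths of the remaining cycles, and let b(a) be the number of indices r with λ_a + λ_r ≤ Δ.

Consider the first a and the first b(a) of these cycles, and put σ = 2ρ. If both lists have at least 64σ entries, Theorem 2 applies. The flows it provides do not move along the heavy hub, so they lie in light children. In either case,

$$a\,b(a)\le\max\{64\sigma q,\ 2^{10}\sigma^4\ell\}=O(\rho^4(\ell+1)).$$

Dividing by a and summing over a ≤ q ≤ ρK proves the claim. □

## 5 Finding Short Cycles

We now implement Step 1 of Section 3. Consider a child S′ of S, with the notation of Lemma 1. In Lemma 4 and the preceding definitions, lengths and shortness refer to S′.

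The inherited hubs cover the cycles that were already present in S. New cycles use reversed arcs of P. Let F be the set of arcs of R′ whose edges do not belong to P. A *chord* is a simple path in F between two distinct vertices of P. It is *forward* if its start precedes its end on P, and *backward* otherwise.

A short forward chord gives a flow of S′, while a short backward chord gives a flow of S. It suffices to eliminate one of the two kinds, and we eliminate whichever is exhausted first.

**Lemma 4.** *Let μ = |I(S′)| + min{N(S′), N(S) − N(S′)}. With O(μ) searches one can find a set T of O(μ) arcs, and determine one of the following statements that holds:*

*(a) Every short cycle of R′ contains an arc of T.*

*(b) There is no short backward chord in F − T. Every short cycle of R′ that avoids T consists of one forward chord and the reversal of the part of P between its ends.*

*Proof.* Write I = I(S′). Call the arcs of P that belong to I *cuts*. Deleting them divides P into *pieces*.

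No short backward chord in F − I has both ends in the same piece. Otherwise, the chord and the part of P between its ends would form a closed walk in R_i that repeats no edge, avoids I, and has length at most Δ′. This walk contains a cycle, contradicting (I).

We use two procedures, each with its own set T, initially equal to I. A *task* is a search for a chord in F − T. Each task is repeated for as long as it finds a short chord, and each time one arc of that chord is added to T.

- The *forward procedure* has one task per cut, looking for a chord from before the cut to after it. It also has one task per piece, looking for a chord between two vertices of the piece. By the observation above, every short chord it finds is forward. At the end, F − T has no short forward chord.
- The *backward procedure* has one task per cut, looking for a chord from after the cut to before it. By the same observation, F − T has no short backward chord at the end.

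Each procedure makes O(|I|) unsuccessful searches, and the chords it finds are distinct. Adding a forward chord and the reversed part of P between its ends to x′ gives a flow in 𝒳(S′). So the forward procedure finds at most N(S′) chords. Adding a backward chord and the part of P between its ends to x gives a flow in 𝒳(S). This flow does not move along h_i ∈ I, so it is not in 𝒳(S′). Hence the backward procedure finds at most N(S) − N(S′) chords.

We alternate the searches of the two procedures and stop as soon as one of them finishes. This gives the bounds on the number of searches and on |T|.

Let Z be a short cycle of R′ that avoids the resulting set T. By (I) and statement 2 of Lemma 1, Z uses the reversal of some arc of P. Splitting Z at its vertices on P divides it into chords and single arcs on edges of P. Since Z is closed, it passes each edge of P equally often in the forward and in the backward direction, either on the edge itself or on a chord spanning it. As Z cannot use both arcs of an edge, it contains a forward chord, and this chord is short.

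If the forward procedure finished, this is impossible, and (a) holds. If the backward procedure finished, Z has no backward chord. It must then use the reversal of every arc of P spanned by its forward chord. These arcs and the chord already form a closed walk, so (b) holds. □

We call the tails of the arcs in T the *probes* of S′. For the initial subproblem, all n vertices are probes.

**Lemma 5.** *In a subproblem S with p probes that ends with k hubs, Step 1 can be carried out for all rounds with O(1 + p + k + ℓ(S)) searches. The remaining work is O(m log m) per search and per round.*

*Proof.* Order the probes. Each probe stores a shortest cycle through it that avoids all earlier probes and all current hubs, provided that this cycle is short. In the initial subproblem and in case (a), every short cycle passes through a probe. So a shortest stored cycle is a valid choice in Step 1.

In case (b), we additionally divide the reversed path P into *segments* by deleting the current hubs of S that lie on it. For each segment, we find a shortest path between two of its vertices in F − T that avoids the current hubs. We may assume that the path has no interior vertex on the segment. If it is short, it is a forward chord by (b). It then closes with a part of the segment to a cycle of the same length, which the segment stores. By (b), every short cycle without hubs and probes consists of a chord and a part of one segment. So again a shortest stored cycle is a valid choice.

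The initial values need at most p + 1 searches, and splitting segments needs at most 2k more. Apart from this, a search is repeated only when its stored cycle Z receives its first hub.

If this hub is heavy, all such events occur in a single round, so there are at most p + k + 1 of them. Otherwise, x + Z lies in a light child. Each cycle receives its first hub only once, and at that moment it is stored by at most one probe and one segment. Hence there are at most 2ℓ(S) such events.

We keep the stored cycles in a heap, and for each arc we keep a list of the stored cycles containing it. This gives the bound on the remaining work. □

## 6 Running Time

We first summarize the result for a given threshold.

**Theorem 3.** *Suppose that an optimal flow and its potentials are given, and that at most K flows cost at most L. With probability at least 1 − δ, the algorithm lists all of them in time*

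$$O\big((n+K\log^8(2mK/\delta))\,m\log(2m)\big).$$

*Any run that finishes without being aborted lists exactly the flows of cost at most L, whatever their number.*

*Proof.* Correctness follows from Lemmas 1, 2, 4 and 5, and the probability bound from Lemma 2.

We charge to a subproblem S its rounds, the construction of its children, the application of Lemma 4 to its children, and the term p of Lemma 5 for its children. A light child has N(S′) flows, and the heavy child satisfies N(S) − N(S′) = ℓ(S) + 1. Therefore

$$\sum_{S'\text{ child of }S}\min\{N(S'),\,N(S)-N(S')\}\le 2\ell(S)+1.$$

Together with Lemma 3, this bounds the charge to S by the time of

$$O\big(\beta^2\rho^4(\ell(S)+1)\log(2\rho K)\big)$$

searches. Only the n probes of the initial subproblem remain uncharged. Summing over the at most K subproblems and using (1) gives the result. □

It remains to find the right threshold. Since many flows may have equal cost, we first break ties.

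**Lemma 6.** *Let W = 8m(u_max+1)²(K+1)². Choose the r_e independently and uniformly from {0, …, W−1}, and put c′ = m u_max W·c + r. Then cᵗy < cᵗy′ implies c′ᵗy < c′ᵗy′ for all flows y, y′. If |𝒳| > K, the K-th and (K+1)-st smallest c′-values differ with probability at least 7/8.*

*Proof.* The first statement holds because |rᵗ(y − y′)| < m u_max W.

If the two values agree, there are flows y ≠ y′ of equal c′-value with at most K strictly cheaper flows. They differ on some edge e. Fix all entries of r except r_e, and group the flows by their value α on e. Changing r_e shifts all c′-values of a group by the same amount, which is α times the change.

The common value of y and y′ is among the K + 1 smallest values in each of two different groups. A choice of the two groups and the two positions determines at most one r_e. A union bound over e, the groups and the positions gives probability at most m(u_max+1)²(K+1)²/W = 1/8. □

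*Proof of Theorem 1.* Draw c′ as in Lemma 6. Its entries have O(Λ) bits. An optimal flow x and its potentials can be found, or infeasibility detected, in time O(mnΛ²) [GT90].

We perform a binary search for L among the integers from c′ᵗx − 1 to an upper bound L_max on the cost of all flows. This takes s = O(Λ) steps. In each step we apply Theorem 3 with δ = 1/(8s). We declare L too large if the run is aborted, outputs more than K flows, or exceeds the time bound of Theorem 3.

A threshold with more than K flows is always declared too large. With probability at least 7/8, no other tested threshold is declared too large. So with probability at least 3/4, the final threshold yields exactly K flows, or it equals L_max and yields all flows.

Both outcomes can be recognized, and by Theorem 3 and Lemma 6 they are correct answers after sorting. If neither occurs, we start again. The expected number of attempts is constant, and each takes time O((n + KΛ⁸)mΛ²).

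Along a branch of the recursion, the potentials change by at most the total decrease in slack. Hence all numbers have O(Λ) bits. □

## 7 Ranking Robust Flows

We return to the problem of [GHK18]. For an uncertainty set 𝒰 of cost vectors and 𝒳 ≠ ∅, put

$$\operatorname{rk}(x,c)=|\{y\in\mathcal X: c^ty\le c^tx\}|,\qquad K^*=\min_{x\in\mathcal X}\max_{c\in\mathcal U}\operatorname{rk}(x,c).$$

In the absence of ties, K\* is the optimal value of their solution ranking robustness problem. Ties are here counted against x, so that the guarantee holds for every tie breaking rule.

**Corollary 1.** *The value K\* and a flow attaining it can be found by a Las Vegas algorithm*

1. *in expected time Õ(|𝒰|(mn + K\*m)) if 𝒰 is a finite set of integer vectors;*
2. *in expected time Õ(K\*(mn + K\*m)) if u_max = 1 and 𝒰 is a product of intervals with integer endpoints.*

*Here Õ hides a fixed power of the logarithm of m, K\*, |𝒰| (in the first case), the largest cost and the largest capacity.*

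*Proof.* We try K = 1, 2, 4, …. In a given scenario, the K + 1 best flows determine all flows of rank at most K, together with their ranks. These are the listed flows that are strictly cheaper than the last one, or all flows if |𝒳| ≤ K.

For finite 𝒰, we intersect these sets by sorting. We stop at the first K for which the intersection is nonempty, which happens for some K < 2K\*, and return a member with the smallest maximum rank.

For intervals, we use the extreme scenario from the proof of [GHK18, Theorem 1]. Given x, let ĉ take the upper endpoint where x_e = 1 and the lower endpoint elsewhere. This scenario maximizes cᵗ(x − y) for all y simultaneously, so it maximizes the rank of x. Every flow of maximum rank at most K has rank at most K in the scenario of lower endpoints. There are at most K such candidates, and we evaluate each by one application of Theorem 1 to its scenario ĉ. □

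## 8 Conclusion

We have shown that, for integer data, ranking flows and assignments needs only polylogarithmically many shortest path computations per solution, in the amortized and expected sense, after an initial Õ(n) such computations. The reason is structural. If cheap cycles cannot be covered by few arcs, then there are enough cheap flows to pay for testing all relevant pairs of these cycles.

The algorithm is randomized, and its running time depends on the bit length of the data. It remains open whether a deterministic or a strongly polynomial algorithm can achieve the same bound. Theorem 1 does not cover non-bipartite matchings. Nor does it cover simple paths in networks with cycles, since a unit flow may contain cycles besides its path. We have not tested the algorithm computationally.
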